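\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\Pow}{\operatorname{Pow}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{Exchangeable multiple knockoffs at a sharp, logarithmic sample cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
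Emery and Keich showed how to give each feature of a Gaussian linear model $d$ knockoffs whose scores, for null features, are exchangeable with the original score \cite{EK}. This yields finite sample control of the false discovery rate (FDR), but with $p$ features their theorem needs $n\ge(d+1)p$ observations. We prove the same exchangeability, with the noise level still unknown, for a more general construction whose sample size requirement does not involve $d$.

We then determine how many observations such knockoffs need in order to be powerful. Suppose that $k$ features are in the model, that $d$ is of the order of the inverse FDR threshold, and let $h=(n-p)/k$. For orthogonal designs the sharp boundary for the squared signal-to-noise ratio is
\[
2\log(p/k)+h\,(d^{2/h}-1).
\]
Above it, the max method has power tending to one with our knockoffs. Below it, no exchangeable scores give it such power, however they are constructed. We prove upper and lower bounds of the same form for every design. In particular, the $dp$ residual degrees of freedom used in \cite{EK} can be replaced by $O(k\log d)$, and in general by no fewer.
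\end{abstract}

\section{Introduction}

Consider a response $\yy\in\R^n$ that follows the linear model
\begin{equation}\label{eq:model}
\yy=X\bb+\boldsymbol{\varepsilon},\qquad \boldsymbol{\varepsilon}\sim N(0,\sigma^2I).
\end{equation}
The $n\times p$ design $X$ is fixed, has rank $p<n$ and has columns of unit length, while $\bb$ and $\sigma>0$ are unknown. Feature $j$ is \emph{null} if $\beta_j=0$. We would like to report many of the other features while keeping the FDR \cite{BH}, the expected proportion of nulls in the reported list, below a threshold $\alpha$.

The knockoff+ procedure of Barber and Cand\`es \cite{BC} does this by letting each feature compete with an artificial copy. It cannot return a nonempty list of fewer than $1/\alpha$ features. With $d$ copies per feature this floor drops to $1/(\alpha d)$ \cite{GZ,EHNK}, so it disappears once $d\ge1/\alpha$.

Emery and Keich \cite{EK} constructed such copies for model \eqref{eq:model}. Their Theorem~1 states that if $n\ge(d+1)p$ then the resulting Lasso scores have \emph{conditional null exchangeability}, the property that the multiple-competition procedures of Emery et al.\ \cite{EHNK} require. The sample size condition is severe: removing the floor at $\alpha=0.01$ takes $n\ge101p$. For smaller $n$ they pad $\yy$ with noise of estimated variance, which forfeits the guarantee.

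Later work has mostly gone around this condition. Sarkar and Tang \cite{ST} and Li and Fithian \cite{LF} reinterpreted a single set of knockoffs as a way to produce an estimator of $\bb$ with independent coordinates. Luo, Fithian and Lei \cite{LFL} removed the floor by conditional calibration instead of additional copies. Guan, Ren and Apley \cite{GRA} generate copies for one feature at a time, giving up joint exchangeability. Closest to our construction is that of Freestone et al.\ \cite{FTMK}, who screen the features with a perturbed response and give one knockoff to each of $a$ survivors when $n\ge p+2+a$. However, as long as the knockoffs are columns with the Gram matrix of \cite{EK}, each further copy occupies a further dimension of $\R^n$. To our knowledge, it was not known whether $d$-fold exchangeability really has a cost linear in $d$, or what its cost is.

Here we answer both questions. We first show that a feature can be given any number of exactly exchangeable knockoffs out of $m$ residual degrees of freedom, where $m$ is any positive real number (Theorem~\ref{thm:exch}). The result covers the Lasso scores, and a variant of it contains the theorem of \cite{EK}. Exchangeability alone is cheap, since scores that ignore the data have it, so the substance lies in the power. With $k$ features in the model and $h=(n-p)/k$ we identify
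\begin{equation}\label{eq:boundary}
\beta_j^2/\sigma^2\approx2\log(p/k)+h\,(d^{2/h}-1)
\end{equation}
as the boundary for full power. Our knockoffs attain it for orthogonal designs, and attain it up to constant factors in $h$ and in the signal for all well-conditioned designs (Theorem~\ref{thm:upper}). No exchangeable scores can cross it (Theorem~\ref{thm:lower}).

The construction borrows several known devices. We whiten the least squares estimator as in \cite{LF,ST}, and we sample knockoff inner products rather than columns, as in \cite{He}. Splitting a $\chi^2$ variable with Dirichlet weights is classical (see \cite{NDGW}). The law from which we draw the knockoffs is that of a selective $t$-test \cite{FST}, following marginal \cite{LT} or randomized \cite{TT,FTMK} screening. Our contribution is to combine these so that all null features are jointly exchangeable, and to prove the matching bounds behind \eqref{eq:boundary}.

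\section{Constructing any number of knockoffs}\label{sec:constr}

Let $\Sigma=X^TX$, $\Omega=\Sigma^{-1}$, $T=X^T\yy$, $\hat{\bb}=\Omega T$ and $\nu=n-p$. Let $\ee\in\R^\nu$ be the least squares residual, written in a fixed orthonormal basis of the orthogonal complement of the columns of $X$. Then $\ee\sim N(0,\sigma^2I)$ independently of $T$.

\subsection{Choosing the features that compete}

To save degrees of freedom we create knockoffs only for a screened set of features. Fix an integer $0\le\nu_0<\nu$ and set aside the first $\nu_0$ coordinates of $\ee$ as a pilot sample $\ee_0$.

\begin{defn}
A \emph{screen} uses $(T,\ee_0)$ and independent randomness to produce a nonempty set $A\subset\{1,\dots,p\}$ and, optionally, a random vector $U$. It is \emph{separable} if the conditional density of $(A,U)$ given $(T,\ee_0)$ has the form
\[
f_0\prod_{j\in A}f_j(T_j),
\]
where the number $f_0\ge0$ and the functions $f_j:\R\to[0,1]$ are known and may depend measurably on $(A,U,T_{A^c},\ee_0)$.
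\end{defn}

Keeping all the features is a separable screen with $f_j\equiv1$. We will use two others, each of which keeps a prescribed number $a$ of features.
\begin{itemize}
\item The \emph{marginal screen} keeps the $a$ largest $|T_j|$. Here $f_j(t)=1\{|t|>t_A\}$, where $t_A=\max_{i\notin A}|T_i|$, and $t_A=0$ if $a=p$.
\item The \emph{noisy screen} requires $\nu_0\ge1$. It sets $\hat\sigma^2=\|\ee_0\|^2/\nu_0$ and $U=T+\tau\hat\sigma\boldsymbol{g}$, with $\tau>0$ fixed and $\boldsymbol{g}\sim N(0,I_p)$, and keeps the $a$ largest $|(\Omega U)_j|$. Here $f_j(t)=\exp\{-(t-U_j)^2/(2\tau^2\hat\sigma^2)\}$.
\end{itemize}

\subsection{Creating the knockoff inner products}

For each set $A$ that the screen can return, choose $0<s\le1/\lambda_{\max}(\Omega_{AA})$ and write
\[
s^{-1}I-\Omega_{AA}=DD^T,
\]
where $D$ is $|A|\times r$ and $r$ is the rank of the left hand side. Choose also a real number $m>0$ such that
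\begin{equation}\label{eq:budget}
\nu_0+r+|A|\,m\le n-p.
\end{equation}
This is our only sample size condition, and $d$ does not appear in it. The largest allowed $s$ gives $r\le|A|-1$, so \eqref{eq:budget} can be met whenever $|A|\le n-p-\nu_0$. For example, all $p$ features can compete if $n\ge2p$. If $\Sigma=I$ we can take $s=1$ and $r=0$, so there is no restriction on $|A|$. The value $s=\lambda_{\min}(\Sigma)$ is always allowed.

After running the screen we proceed as follows.
\begin{enumerate}
\item Let $\ee'$ consist of the $r$ coordinates of $\ee$ that follow the pilot. Set $Z_A=\sqrt s\,(\hat{\bb}_A+D\ee')$. Let $\xi_j=T_j-\sqrt sZ_j$ for $j\in A$, and $\xi_j=T_j$ for $j\notin A$.
\item Let $S$ be the sum of squares of the remaining $\nu-\nu_0-r$ coordinates of $\ee$. Draw an independent Dirichlet vector with a component $w_j$ of parameter $m/2$ for each $j\in A$, and one more component of parameter $(\nu-\nu_0-r-|A|m)/2$ if this number is positive. Set $R_j=w_jS$ and $E_j=Z_j^2+R_j$.
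\item For each $j\in A$ set $Z_j^0=Z_j$ and draw $Z_j^1,\dots,Z_j^d$, all independently, from the probability law
\begin{equation}\label{eq:mu}
\mu_j(dz)\propto f_j(\xi_j+\sqrt s\,z)\,(E_j-z^2)^{m/2-1}\,1\{z^2<E_j\}\,dz.
\end{equation}
\item Set $\hat T_j^l=\xi_j+\sqrt sZ_j^l$ for $j\in A$ and $0\le l\le d$, and $\hat T_j^0=T_j$ for $j\notin A$.
\end{enumerate}
Thus $\hat T_j^0=X_j^T\yy$ for every $j$, and $\hat T_j^l$ stands in for the inner product of $\yy$ with the $l$th knockoff of feature $j$. Step 3 only involves one-dimensional sampling. The laws $\mu_j$ are determined by the \emph{masked data}
\[
\cM=\big(A,U,\ee_0,\xi,(E_j)_{j\in A}\big).
\]

\subsection{The scores and their exchangeability}

Each feature receives a score vector $V_j=(V_j^0,\dots,V_j^d)$, where $V_j^0$ is the original score. For $j\notin A$ all entries are $-1$. For $j\in A$ the scores may be any nonnegative functions of $\cM$ and of the array $(Z_i^l)$ that are \emph{equivariant}: permuting $Z_j^0,\dots,Z_j^d$ permutes $V_j$ in the same way and leaves the other score vectors unchanged. The simplest choice is the \emph{magnitude score} $V_j^l=|Z_j^l|$.

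The Lasso scores of \cite{EK} are another choice. Index their augmented Gram matrix in the same way as $\hat T$:
\[
G_{(i,l),(j,l')}=\Sigma_{ij}-s\,1\{i=j,\ l\ne l'\}.
\]
Let $V_j^l$ be the supremum of the penalties $t>0$ at which coordinate $(j,l)$ of the minimizer of $\frac12\bg^TG\bg-\hat T^T\bg+t\|\bg\|_1$ is nonzero, or $0$ if there are none. With $u_j=\sum_l\gamma_{jl}$ we have
\[
\bg^TG\bg=\big(\uu^T\Sigma\uu-s\|\uu_A\|^2\big)+s\sum_{j\in A}\sum_l\gamma_{jl}^2 .
\]
The first term is nonnegative because $\uu^T\Sigma\uu\ge\uu_A^T(\Omega_{AA})^{-1}\uu_A$, and both terms vanish only if $\bg=0$. The minimizer is therefore unique. Since $G$ is unchanged when the copies of a feature are permuted, these scores are equivariant.

\begin{defn}[\cite{EHNK,EK}]\label{def:cne}
A possibly randomized rule that maps $\yy$ to $V_1,\dots,V_p\in\R^{d+1}$ has \emph{conditional null exchangeability} if the following holds for all $\bb$ and $\sigma$. Whenever we fix one permutation for each null feature $j$ and apply it to the entries of $V_j$, the joint law of $(V_1,\dots,V_p)$ is unchanged.
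\end{defn}

\begin{thm}\label{thm:exch}
Suppose $\yy$ follows \eqref{eq:model}, the screen is separable and \eqref{eq:budget} holds. Then for every $d\ge1$, any equivariant scores, including the Lasso and the magnitude scores, have conditional null exchangeability. The invariance also holds conditionally on $\cM$.
\end{thm}

Note that the conclusion is exact even when the screen uses $\hat\sigma$. A poor estimate can only affect the power.

\begin{proof}
We first ignore the screen.
\begin{claim}\label{cl:indep}
If steps 1 and 2 are applied to a fixed set $A$, then $\ee_0$, $\xi$ and all the variables $Z_j,R_j$, $j\in A$, are mutually independent, with $Z_j\sim N(\sqrt s\beta_j,\sigma^2)$ and $R_j\sim\sigma^2\chi^2_m$.
\end{claim}
\begin{proof}
The vector $(\xi,Z_A)$ is a linear function of $(T,\ee')$, so it is Gaussian. We have
\[
\operatorname{Cov}(Z_A)=s\sigma^2(\Omega_{AA}+DD^T)=\sigma^2I,\qquad
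\operatorname{Cov}(T_i,Z_j)=\sqrt s\,\sigma^2(\Sigma\Omega)_{ij}=\sqrt s\,\sigma^2 1\{i=j\}.
\]
Hence $\operatorname{Cov}(\xi_i,Z_j)=0$ for all $i$ and all $j\in A$. The pair $(T,\ee')$, the pilot, $S$ and the Dirichlet vector are independent. Finally, $S\sim\sigma^2\chi^2_{\nu-\nu_0-r}$, so by the gamma representation of the Dirichlet law the $R_j$ are independent $\sigma^2\chi_m^2$ variables.
\end{proof}

Separability lets this product structure survive the screening.
\begin{claim}\label{cl:cond}
Given $\cM$, the variables $Z_j$, $j\in A$, are independent, and the law of $Z_j$ is proportional to $\exp(\sqrt s\beta_jz/\sigma^2)\,\mu_j(dz)$.
\end{claim}
\begin{proof}
Fix $A$ and consider the variables of Claim~\ref{cl:indep}. The screen depends on them only through $(T,\ee_0)$, where $T_{A^c}=\xi_{A^c}$ and $T_j=\xi_j+\sqrt sZ_j$ for $j\in A$. The map $(Z_j,R_j)\mapsto(Z_j,E_j)$ has Jacobian $1$. Therefore, given $(\ee_0,\xi)$, the joint density of $U$ and $(Z_j,E_j)_{j\in A}$ on the event that the screen returns $A$ is a constant multiple of
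\[
f_0\prod_{j\in A}f_j(\xi_j+\sqrt s\,z_j)\exp\Big\{\frac{\sqrt s\beta_jz_j}{\sigma^2}-\frac{E_j}{2\sigma^2}\Big\}(E_j-z_j^2)^{m/2-1}1\{z_j^2<E_j\}.
\]
Once $\cM$ is fixed, so are $f_0$, the functions $f_j$ and the $E_j$. What remains is the stated product. In particular, the normalizing constant in \eqref{eq:mu} is almost surely positive. It is finite because $m>0$ and $f_j\le1$.
\end{proof}

By Claim~\ref{cl:cond} and step 3, the vectors $(Z_j^0,\dots,Z_j^d)$, $j\in A$, are independent given $\cM$, and for null $j$ their entries are iid with law $\mu_j$. Permuting the entries of the null vectors thus preserves the conditional law of the whole array. Equivariance carries this over to the scores. Permutations have no effect on $V_j$ for $j\notin A$.
\end{proof}

All we used about step 3 is that it treats the features independently and returns an exchangeable vector when $Z_j^0\sim\mu_j$. A different step 3 with these properties recovers the theorem of \cite{EK}. Let $d\ge2$, let $s_0\le\frac{d+1}{d}\lambda_{\min}(\Sigma)$ be their separation parameter, keep all features, and take $\nu_0=0$, $s=ds_0/(d+1)$ and $m=d-1$. Then \eqref{eq:budget} holds if $n\ge(d+1)p$. Let $\vv_0,\dots,\vv_d\in\R^d$ be unit vectors with pairwise inner products $-1/d$, and set
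\[
Z_j^l=\big\langle\vv_l,\;Z_j\vv_0+\sqrt{R_j}\,\uu_j\big\rangle,
\]
where the $\uu_j$ are independent uniform unit vectors orthogonal to $\vv_0$. The second argument is $N(\sqrt s\beta_j\vv_0,\sigma^2I)$, so for null $j$ it is uniform on a sphere given $E_j$, and the $Z_j^l$ are exchangeable. Moreover, $\hat T$ is now Gaussian, with the same mean and covariance as their $[X\,\tilde X]^T\yy$. The condition $n\ge(d+1)p$ can thus be traced to the choice $m=d-1$. We will see that $m$ of order $\log d$ is enough.

\section{Controlling the FDR with the new knockoffs}

We concentrate on the \emph{max method} of \cite{EHNK}. Break all ties by attaching iid continuous variables to the scores. Feature $j$ \emph{wins} if $V_j^0$ is the largest entry of $V_j$. Rank the features by decreasing $W_j=\max_lV_j^l$, and let $N_i$ be the number of winners among the top $i$. The method reports the winners among the top
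\begin{equation}\label{eq:max}
i_\alpha=\max\big\{i:\ 1+i-N_i\le\alpha d\,(N_i\vee1)\big\}
\end{equation}
features, with $i_\alpha=0$ if there is no such $i$.

If the law of the scores is invariant under permutations within each feature of a set $K$, then given the unordered scores in $K$ and all the scores outside $K$, all orderings within $K$ are equally likely. Under this conditioning, which fixes the ranking,
\begin{equation}\label{eq:iid}
\text{the features in $K$ win independently, each with probability $1/(d+1)$.}
\end{equation}
By Theorem~1 of \cite{EHNK}, property \eqref{eq:iid} for the set of nulls implies that the max method has FDR at most $\alpha$. More generally, conditional null exchangeability gives FDR control for their mirandom procedure with any fixed tuning parameters $(c,\lambda)$ \cite{EHNK,EK}. Theorem~\ref{thm:exch} therefore yields finite sample FDR control for all of these procedures and every $d$. Since it holds given $\cM$, and $\cM$ is computed before any knockoff is drawn, $d$, $c$ and $\lambda$ may even be chosen by inspecting $\cM$.

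\section{How many observations do $d$ knockoffs need?}

Let $\Theta(k,b)$ be the set of $(\bb,\sigma)$ with exactly $k\ge1$ nonzero coefficients, each of absolute value at least $b\sigma$. We call the corresponding features \emph{signals}. For a given scoring rule, $\Pow(k,b)$ is the infimum over $\Theta(k,b)$ of the expected fraction of signals that the max method reports. Write
\[
L=\log\frac pk,\qquad h=\frac{n-p}k,\qquad \psi(m,u)=m\big(e^{2u/m}-1\big),\qquad \cC(m,B)=\frac m2\log\Big(1+\frac Bm\Big).
\]
The boundary \eqref{eq:boundary} is $2L+\psi(h,\log d)$. The function $\psi(m,u)$ decreases to $2u$ as $m\to\infty$, and $\cC(m,\psi(m,u))=u$. The function $\cC$ is increasing in both arguments, is homogeneous of degree one, and has $\partial\cC/\partial B\le1/2$.

We consider sequences of problems, in which $X,n,p,k,b,d$ and $\alpha$ may all vary, such that for some constant $C_0$
\begin{equation}\label{eq:regime}
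pd/k\to\infty,\qquad\alpha\le1/2,\qquad1\le\alpha d\le C_0 .
\end{equation}
The last condition says that $d$ is just large enough, up to a constant, to remove the floor on the number of discoveries. Throughout, $\eta\in(0,1)$ is fixed.

\subsection{Our knockoffs attain the boundary}

Let $\lambda_0=\lambda_{\min}(\Sigma)$ and $\omega=\max_j\Omega_{jj}\le1/\lambda_0$.

\begin{thm}\label{thm:upper}
Assume \eqref{eq:regime}. The magnitude scores of Section~\ref{sec:constr}, tuned as in the proof, satisfy $\Pow(k,b)\to1$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\Sigma=I$, $\liminf h>0$, and
\[
b^2\ge2(1+\eta)L+\psi\big(h,(1+\eta)\log d\big).
\]
\item[(ii)] The design is arbitrary, $h\ge2$, $n-p\to\infty$, $\lambda_0b^2\to\infty$, and
\[
b^2\ge2(1+\eta)\,\omega L+\lambda_0^{-1}\,\psi\Big(\frac{h-1}4,(1+\eta)\log d\Big).
\]
\end{enumerate}
\end{thm}

Note that with $\eta=0.09$, case (ii) gives power tending to one for every design as soon as
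\[
n\ge p+k(1+8\log d),\qquad n-p\to\infty,\qquad b^2\ge4\lambda_0^{-1}\log(pd/k).
\]

\begin{proof}
The procedure is scale invariant, so let $\sigma=1$. Put $\delta=\eta/20$ and let the screen keep $a=\min\{p,\lfloor(1+\delta)k\rfloor\}$ features. If fewer than $\delta k$ nulls have a screening statistic above some level $t_0$, then at most $a$ features do, and all of these are kept.

It suffices to show that along any sequence of parameters in $\Theta(k,b)$ and of signals $j$, the probability that $j$ is kept and wins tends to $1$. Indeed, the top $a$ features are those in $A$, and Markov's inequality then gives $N_a>3k/4>a/2$ with probability tending to $1$. On this event $1+a-N_a\le N_a\le\alpha dN_a$, so every winner in $A$ is reported.

For $j\in A$ let $\zeta=|Z_j|$ and $q=\mu_j\{|z|\ge\zeta\}$. Given $\cM$ and $Z_j$, feature $j$ loses with probability at most $dq$. It is therefore enough to prove that $P(j\in A)\to1$ and that
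\begin{equation}\label{eq:goal}
-\log q\ge(1-o_P(1))H\quad\text{for some deterministic }H\to\infty\text{ with }H\ge(1+\eta/2)\log d.
\end{equation}
Our $s$ and $m$ will be deterministic. The screen does not use $\ee'$ or $S$. Hence, given any $A$ that contains $j$, $R_j\sim\chi_m^2$ and $\sqrt s(D\ee')_j$ is centered normal with variance at most $1$. Unconditionally, the same is true of $\sqrt s(\hat\beta_j-\beta_j)$. Thus
\begin{equation}\label{eq:zeta}
\zeta\ge\sqrt s\,b-O_P(1).
\end{equation}
Both cases rest on the next estimate, in which $J(t)=\int_t^{\sqrt{E_j}}(E_j-z^2)^{m/2-1}dz$.

\begin{claim}\label{cl:tail}
Suppose $\liminf m>0$, $B\to\infty$ is deterministic, and $t\in[0,\zeta]$ satisfies $\zeta^2-t^2\ge(1-o_P(1))B$. Then $\cC(m,B)\to\infty$ and
\[
\log\frac{J(t)}{J(\zeta)}\ge\frac m2\log\Big(1+\frac{\zeta^2-t^2}{R_j}\Big)\ge(1-o_P(1))\,\cC(m,B).
\]
\end{claim}
\begin{proof}
The divergence follows from the monotonicity of $\cC$ in $m$. Substituting $E_j-z^2=x(E_j-t^2)$ gives
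\[
J(t)=\tfrac12(E_j-t^2)^{m/2}\int_0^1x^{m/2-1}\{E_j-x(E_j-t^2)\}^{-1/2}dx .
\]
The integral decreases in $t$ and $E_j-\zeta^2=R_j$, which proves the first inequality. For the second we may pass to subsequences. If $m\to\infty$ then $R_j/m\to1$ in probability, and we use $\log(1+cx)\ge(c\wedge1)\log(1+x)$. If $m$ is bounded then $\log R_j=O_P(1)$, so the logarithm in the middle is at least $\log B-O_P(1)$, while $\log(1+B/m)=\log B+O(1)$.
\end{proof}

\emph{Case (i).} Use the marginal screen with $\nu_0=0$, $s=1$, $r=0$ and $m=(1-\delta)h$, which satisfy \eqref{eq:budget}. Then $Z_j=T_j$ and $\xi_j=0$ for $j\in A$, so $q=J(\zeta)/J(t_A)$. Note that $b^2\ge2\log(pd/k)\to\infty$. Let $t_0^2=2L+\delta b^2$ and $B=b^2-t_0^2$. The assumption on $b$ gives
\[
B\ge\delta b^2\qquad\text{and}\qquad B\ge(1-\delta)\,\psi\big(h,(1+\eta)\log d\big).
\]
The expected number of nulls with $|T_i|>t_0$ is at most $pe^{-t_0^2/2}=ke^{-\delta b^2/2}=o(k)$. Also $T_j^2-t_0^2\ge B-O_P(b)=(1-o_P(1))B$. Hence $t_A\le t_0$ and $j\in A$ with probability tending to $1$. Claim~\ref{cl:tail} with $t=t_A$ now gives \eqref{eq:goal} with
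\[
H=\cC(m,B)\ge(1-\delta)(1+\eta)\log d\ge(1+\eta/2)\log d .
\]

\emph{Case (ii).} Take $\nu_0=\lfloor\sqrt\nu\rfloor$, $s=\lambda_0$ and $m=(1-3\delta)(h-1)$. Since $r\le a$ and $h-1\ge h/2$,
\[
r+am\le(1+\delta)(1-3\delta/2)\nu\le(1-\delta/2)\nu,
\]
so \eqref{eq:budget} eventually holds. Use the noisy screen with
\[
\tau^2=\rho\lambda_0,\qquad\rho=\frac{1-\theta}\theta,\qquad\theta=\delta+\frac{2(1+\eta/2)\omega L}{b^2}\in[\delta,1-\delta].
\]
Because $\lambda_0\Omega^2\preceq\Omega$, given the pilot each $(\Omega U)_i$ is normal with mean $\beta_i$ and variance at most $\omega(1+\rho\hat\sigma^2)=(1+o_P(1))\,\omega/\theta$. For $t_0^2=(1-\delta)b^2$ we have
\[
\frac{t_0^2\theta}{2\omega}=(1-\delta)(1+\eta/2)L+\frac{(1-\delta)\delta b^2}{2\omega}.
\]
The coefficient of $L$ is a constant greater than $1$, and $b^2/\omega\ge\lambda_0b^2\to\infty$. The conditional expectation of the number of nulls with $|(\Omega U)_i|>t_0$ is thus $o_P(k)$. On the other hand, $|(\Omega U)_j|\ge b-O_P(\sqrt\omega)=(1-o_P(1))b$. It follows that $P(j\in A)\to1$.

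Next let $\zeta_0^2=\lambda_0b^2$, $B=(1-\theta)\zeta_0^2$ and $H=\cC(m/4,B)$. Then $B\to\infty$ and $H\to\infty$. Moreover,
\[
B\ge(1-\delta)\lambda_0\{b^2-2(1+\eta)\omega L\}\ge(1-\delta)\,\psi\Big(\frac{h-1}4,(1+\eta)\log d\Big),
\]
so $H\ge(1-3\delta)(1+\eta)\log d\ge(1+\eta/2)\log d$.

We bound $q$ by comparing the tail of $\mu_j$ with an interval of length $\Delta$ that extends from $Z_j$ towards $0$. Define $v>0$ by $v+v^2/m=B$ and set $\Delta=v/\zeta_0$. Then $v\to\infty$, $\Delta\le(1-\delta)\zeta_0$ and $\Delta^2\le v$. Since $1+4B/m=(1+2v/m)^2$, we have $\cC(m,2v)=2H$. The inequality $\log(1+x)\ge2x/(2+x)$ gives
\begin{equation}\label{eq:cost}
\frac{\Delta^2}2+\frac{\Delta^2}{2\rho}=\frac{v^2}{2B}=\frac{mv}{2(m+v)}\le\frac m4\log\Big(1+\frac{2v}m\Big)=H.
\end{equation}
By \eqref{eq:zeta}, $t=\zeta-\Delta$ is positive with probability tending to $1$, and $\zeta^2-t^2\ge(1-o_P(1))(2v-\Delta^2)$. Claim~\ref{cl:tail} and $\partial\cC/\partial B\le1/2$ yield
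\begin{equation}\label{eq:gain}
\log\frac{J(t)}{J(\zeta)}\ge2H-\frac{\Delta^2}2-o_P(H),
\end{equation}
which diverges by \eqref{eq:cost}. The screening weight in \eqref{eq:mu} is
\[
f_j(\xi_j+\sqrt s\,z)=\exp\Big\{-\frac12\Big(\frac{z-Z_j}{\sqrt\rho\,\hat\sigma}-g_j\Big)^2\Big\}\le1 .
\]
Its minimum $f_*$ over $|z-Z_j|\le\Delta$ satisfies $-\log f_*\le\Delta^2/(2\rho)+o_P(H)$, by \eqref{eq:cost} and because $\hat\sigma=1+o_P(1)$ and $g_j=O_P(1)$. Consequently
\[
q\le\frac{2J(\zeta)}{f_*\{J(t)-J(\zeta)\}}\le\exp\Big\{-2H+\frac{\Delta^2}2+\frac{\Delta^2}{2\rho}+o_P(H)\Big\}\le e^{-H+o_P(H)},
\]
using \eqref{eq:gain} and then \eqref{eq:cost}. This is \eqref{eq:goal}.
\end{proof}

\subsection{No exchangeable scores can cross the boundary}

In the converse the scores are arbitrary. They need not come from knockoff columns or from a screen, and they may be designed with knowledge of $k$ and $b$.

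\begin{thm}\label{thm:lower}
Assume \eqref{eq:regime}. Any scoring rules with conditional null exchangeability satisfy $\limsup\Pow(k,b)\le1-\eta$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\Sigma=I$, $\liminf h>0$, and $b^2\le2(1-\eta)L+\psi\big(h,(1-\eta)\log d\big)$.
\item[(ii)] The design is arbitrary and $b^2\le2(1-\eta)L+\psi\big(h+1,(1-\eta)\log d\big)$.
\end{enumerate}
\end{thm}

Note that the conditions in case (i) of Theorems \ref{thm:upper} and \ref{thm:lower} match as $\eta\to0$. They can also be solved for $n$. Suppose $\Sigma=I$, $d\to\infty$, $L=O(\log d)$ and $b^2=2L+2\varsigma\log d$ for a constant $\varsigma>1$. The critical sample size is then
\[
n=p+(2\kappa+o(1))\,k\log d,\qquad\text{where }\kappa(e^{1/\kappa}-1)=\varsigma,
\]
and by case (ii) no other design has a smaller constant.

\begin{proof}
The main step is a finite sample inequality that does not involve $\alpha$. For $1\le a\le p$ let $\Gamma$ be the set of the top $a$ features. Let $\phi$ be the infimum over $\Theta(k,b)$ of the expected fraction of signals that win and lie in $\Gamma$.

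\begin{claim}\label{cl:info}
For all $x\in(0,1]$ and $\gamma\in(0,1)$,
\begin{equation}\label{eq:info}
\phi\Big\{\log d+(1-\gamma)x\log\frac pa\Big\}\le\frac{h+1}2(x-1-\log x)+\frac{xb^2}2+\log\frac4{\sqrt\gamma}.
\end{equation}
If $\Sigma=I$, the first two terms on the right can be replaced by
\begin{equation}\label{eq:info2}
\frac h2(x-1-\log x)+\frac{x(1+\gamma)^2b^2}2+\frac12\log\frac{2\pi e}{\gamma^2xb^2}.
\end{equation}
\end{claim}
\begin{proof}
Write $x'=(1-\gamma)x$ and $L_a=\log(p/a)\ge0$. For each set $K$ of $k$ features choose $\bb$ equal to $\pm b$ on $K$ and $0$ elsewhere, so that $\bt=X\bb$ has $\|\bt\|^2\le kb^2$. This is possible because $kb^2$ is the average of $\|\bt\|^2$ over the signs.

Split $\R^n$ orthogonally into the span $\cS_1$ of the columns outside $K$, its $k$-dimensional complement $\cS_2$ in the column space of $X$, and the residual space $\cS_3$. Write $\bt=\bt_1+\bt_2$ accordingly. We compare three laws of $\yy$, each of which has independent components:
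\[
\begin{array}{c|ccc}
 & \cS_1 & \cS_2 & \cS_3\\ \hline
P_K & N(\bt_1,I) & N(\bt_2,I) & N(0,I)\\
Q_K & N((1-x')\bt_1,I) & N(0,I/x) & N(0,I/x)\\
Q_0 & N(0,I) & N(0,I) & N(0,I/x)
\end{array}
\]
The law $P_K$ corresponds to a point of $\Theta(k,b)$, and $Q_0$ does not depend on $K$.

Although $Q_K$ need not be of the form \eqref{eq:model}, property \eqref{eq:iid} holds under it. To see this, let $\Phi$ be a bounded measurable function of the scores $V$, let $\Pi$ permute the scores within the features of $K$, and let $\yy_1$ be the component of $\yy$ in $\cS_1$. The conditional law of $\yy$ given $\yy_1$ is the same under $Q_K$ as under every model $N(\boldsymbol{z},I/x)$ with $\boldsymbol{z}\in\cS_1$. In these models all the features of $K$ are null. Hence the bounded function $\E[\Phi(V)-\Phi(\Pi V)\mid\yy_1]$ has mean zero for every $\boldsymbol{z}$. By completeness of the Gaussian location family it vanishes almost everywhere, so its mean under $Q_K$ is zero as well.

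Let $F$ be $\log d+x'L_a$ times the number of winners in $K\cap\Gamma$. By \eqref{eq:iid} and H\"older's inequality with exponent $w=1/(1-x')$,
\begin{align}
\E_{Q_K}e^F&=\E_{Q_K}\Big(\frac{d+d\,e^{x'L_a}}{d+1}\Big)^{|K\cap\Gamma|}\le2^k\,\E_{Q_K}e^{x'L_a|K\cap\Gamma|}\notag\\
&\le2^k\,\Big\|\frac{dQ_K}{dQ_0}\Big\|_{L^w(Q_0)}\Big(\E_{Q_0}e^{L_a|K\cap\Gamma|}\Big)^{x'}.\label{eq:holder}
\end{align}
The norm factors over the three spaces. The shift in $\cS_1$ contributes $\exp\{x'(1-x')\|\bt_1\|^2/2\}$, and $\cS_3$ contributes $1$. Since $1-w(1-x)\ge\gamma x$, each dimension of $\cS_2$ contributes
\[
\sqrt x\,\{1-w(1-x)\}^{-1/(2w)}\le\sqrt x\,(\gamma x)^{-1/2}=\gamma^{-1/2}.
\]
For a fixed $\Gamma$, Maclaurin's inequality bounds the average of $e^{L_a|K\cap\Gamma|}$ over all $K$ by
\begin{equation}\label{eq:mac}
\Big(\frac1p\sum_{j=1}^pe^{L_a1\{j\in\Gamma\}}\Big)^k\le2^k.
\end{equation}

We now apply the entropy inequality $\E_{P_K}F\le\KL(P_K\|Q_K)+\log\E_{Q_K}e^F$. Any randomization in the scores leaves the divergence unchanged, and
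\[
\KL(P_K\|Q_K)=\frac{x'^2}2\|\bt_1\|^2+\frac x2\|\bt_2\|^2+\frac{k+\nu}2(x-1-\log x).
\]
The terms involving $\bt$ here and in the logarithm of \eqref{eq:holder} add up to
\[
\frac{x'}2\|\bt_1\|^2+\frac x2\|\bt_2\|^2\le\frac{xkb^2}2 .
\]
Also $\E_{P_K}F\ge k\phi(\log d+x'L_a)$. Averaging over $K$, using Jensen's inequality with \eqref{eq:mac}, and dividing by $k$ proves \eqref{eq:info}.

If $\Sigma=I$ then $\bt_1=0$, so $Q_K$ does not depend on $\bb$. We may then let $P_K$ be the mixture in which the $\beta_j$, $j\in K$, are independent and uniform on $[b,(1+\gamma)b]$. Under it the $T_j$, $j\in K$, are independent, with densities at most $1/(\gamma b)$ and second moments at most $(1+\gamma)^2b^2+1$. The divergence of each from $N(0,1/x)$ is therefore at most
\[
\log\frac1{\gamma b}+\frac12\log\frac{2\pi}x+\frac x2\{(1+\gamma)^2b^2+1\}.
\]
Adding the contribution of $\cS_3$ shows that $\KL(P_K\|Q_K)/k$ is at most \eqref{eq:info2}. The rest of the argument is unchanged.
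\end{proof}

To apply the claim we need to know that the max method stays near the top of the ranking.
\begin{claim}\label{cl:short}
Let $c_0=1/\{8(1+C_0)\}$. For every integer $a_0\ge1/c_0$ and every parameter in $\Theta(k,b)$,
\[
P(i_\alpha>a_0k)\le\sum_{i>a_0}e^{-2c_0^2i}.
\]
\end{claim}
\begin{proof}
Let $c=1/(d+1)$ and $c'=1/(1+\alpha d)$. As $\alpha\le1/2$ we have $c\le3c'/4$, so $c'-c\ge2c_0$. Suppose the inequality in \eqref{eq:max} holds at some $i>a_0k$. Since $i>C_0$ this forces $N_i\ge1$, and then $N_i\ge c'i$. At least $c'i-k\ge(c+c_0)i$ nulls among the top $i$ must therefore win. By \eqref{eq:iid} and Hoeffding's inequality this has probability at most $e^{-2c_0^2i}$. Summing over $i$ proves the claim.
\end{proof}

Since $\Pow(k,b)$ is nondecreasing in $b$, we may assume that $b^2$ equals its upper bound. Let $h'=h$ in case (i) and $h'=h+1$ in case (ii). Set
\[
u=(1-\eta)\log d,\qquad x=e^{-2u/h'},\qquad H=\log d+xL.
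\]
Then $x\psi(h',u)=h'(1-x)$, so
\[
\frac{h'}2(x-1-\log x)+\frac{xb^2}2=(1-\eta)H .
\]
Moreover $H\to\infty$: along any subsequence on which $d$ is bounded, $x$ is bounded away from $0$ and $L\to\infty$. In case (i), $xb^2\ge h(1-e^{-2u/h})$. This expression increases in $h$ and in $u$, and $d\ge2$, so the last term of \eqref{eq:info2} is bounded above.

Fix $a_0$ and $\gamma$, and take $a=\min\{p,a_0k\}$, so that $\log(p/a)\ge L-\log a_0$. In both cases Claim~\ref{cl:info} gives
\[
\phi\,(1-\gamma)H\le(1+\gamma)^2(1-\eta)H+O(1).
\]
As $\gamma$ is arbitrary, $\limsup\phi\le1-\eta$. Unless $i_\alpha>a_0k$, every reported feature is a winner in $\Gamma$. Claim~\ref{cl:short} thus gives $\limsup\Pow(k,b)\le1-\eta+\sum_{i>a_0}e^{-2c_0^2i}$, and letting $a_0\to\infty$ completes the proof.
\end{proof}

\section{Discussion}

The condition $n\ge(d+1)p$ of \cite{EK} comes from realizing each knockoff as a column. Conditional null exchangeability itself is available for any $d$ under \eqref{eq:budget}, and its real cost is the term $h(d^{2/h}-1)$ in the required signal strength. Once $n-p$ is much larger than $k\log d$, the boundary reduces to $2\log(pd/k)$, which is to first order the squared Benjamini--Hochberg threshold $2\log\{p/(\alpha k)\}$ for $k$ discoveries. With fewer degrees of freedom the cost grows exponentially in $k\log d/(n-p)$.

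Theorem~\ref{thm:lower} concerns exchangeable scores with $d$ of order $1/\alpha$. It does not restrict methods that control the FDR by other means, such as calibration \cite{LFL}, and when many discoveries are expected a smaller $d$ may be the better choice. Claim~\ref{cl:info} applies to every $d$.

Several questions remain. First, for correlated designs our bounds differ by the factors $\omega$ and $1/\lambda_0$, and by $(h-1)/4$ in place of $h+1$. The results of \cite{LF} on single knockoffs suggest that some dependence on the spectrum is unavoidable. Second, the tuning in Theorem~\ref{thm:upper} uses $k$, and in case (ii) also $b$. FDR control holds whether or not these are guessed correctly, but an adaptive rule would be preferable. Finally, we proved validity for the Lasso scores but analyzed the power of the magnitude scores only, and we have not studied either by simulation.

\end{document}
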